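\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bU}{{\mathbf U}}

\begin{document}
\title{Eigenvalues of an information source of interacting qubits
coupled to its surroundings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block of interacting spins gives two quantum information sources: the
isolated block in its own Gibbs state, and the same block left inside a
larger system in thermal equilibrium. Recent counterexamples show that the
two density matrices need not be comparable, even up to factors
subexponential in the volume. We compare their eigenvalues instead. For
bounded finite-range interactions, in every dimension and at every positive
temperature, the $j$th largest eigenvalues differ by a factor at most
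exponential in the size of the boundary. This holds for every level $j$ whose
energy per site lies a fixed amount below the infinite-temperature value.
The R\'enyi entropies of each order $\alpha>0$, $\alpha\ne1$, agree up to a
boundary term. For non-trivial translation-invariant interactions we obtain
the error exponent of data compression in every equilibrium state, attained
by a code that does not depend on the surroundings. We also prove an area
law for all positive R\'enyi orders of the purified Gibbs state, for bounded
interactions on graphs of bounded degree at every positive temperature.
\end{abstract}

\section{Introduction}

This paper concerns the eigenvalues of a quantum information source formed
by a finite block $\Lambda$ of interacting spins. We ask how much they change
when the block, instead of being isolated, stays coupled to a larger system
in equilibrium. The eigenvalues decide how well a source can be compressed,
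so the answer tells us how far the surroundings matter for storing its
output.

For classical spins the answer is elementary. Let $\rho_\Lambda$ be the Gibbs
distribution of the isolated block, and let $\omega_\Lambda$ be the marginal
of a Gibbs distribution of the whole system. Conditioning on the outside
spins changes the energy by a boundary term only, and hence
\begin{equation}\label{weak}
e^{-c_\Lambda}\rho_\Lambda\le\omega_\Lambda\le e^{c_\Lambda}\rho_\Lambda ,
\end{equation}
with $c_\Lambda$ proportional to the size of the boundary. Every message has
the same probability in the two sources, up to this factor.

A quantum source is described by a density matrix, and is compressed by
projecting onto a subspace. Schumacher \cite{Sch} identified the von Neumann
entropy as the compression limit for independent qubits. Datta and Suhov
\cite{DS} treated low-temperature Gibbs states $\rho^{\sigma,\Lambda}$ of
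weakly quantum spin systems with a frozen boundary configuration $\sigma$, by
proving a law of large numbers for the eigenvalues
$\kappa_j^{\sigma,\Lambda}$. They remark that their matrices are not the
restrictions of one infinite-volume state. For restrictions of an ergodic
state, the corresponding law was proved in \cite{BKSS}. These results locate
the typical eigenvalues of each kind of source. They leave a finer question,
which does not seem to have been asked:
\begin{quote}
Is the $j$th eigenvalue of a block of the infinite system equal to
$\kappa_j^{\sigma,\Lambda}$, up to a boundary factor?
\end{quote}

The operator inequality \eqref{weak} would imply this. With
$c_\Lambda=o(|\Lambda|)$ it is called the weak Gibbs property. It holds for
finite-range chains and at high temperature (see \cite{Ar69,LR,JPT}) and for
gauge-invariant free fermions \cite{JPS}, and it was conjectured to hold in
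general. Pettinari \cite{Pet} and Wesle \cite{Wes} have now disproved it for
translation-invariant finite-range interactions. In the example of
\cite{Wes} even $\|\log\omega_\Lambda-\log\rho_\Lambda\|$ fails to be
$o(|\Lambda|)$. What remains valid in general is a one-sided estimate of Hiai
and Petz \cite{HP}, which bounds the eigenvalues of $\omega_\Lambda$ from
below.

We prove the matching upper bound, with an error of boundary order, for all
levels whose energy per site is a fixed amount below the infinite-temperature
value (Theorem~\ref{main}). The interaction need only be bounded and of
finite range, and the temperature may be that of a phase transition. In this
part of the spectrum, therefore, the failure of \eqref{weak} is entirely due
to the eigenvectors. We also determine the R\'enyi entropies of orders
$\alpha\neq1$ up to a boundary term (Theorem~\ref{renyi}) and, for
non-trivial translation-invariant interactions, the exponents of data
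compression (Theorem~\ref{code}). We do not determine the individual
eigenvalues belonging to energy densities above the infinite-temperature
value. They are not needed for these results.

The closest estimates in the literature are area laws for purified Gibbs
states. Kuwahara, Alhambra and Anshu \cite{KAA} cover all positive R\'enyi
orders on chains. Shiu and Huang \cite{SH} cover the orders $\alpha\ge1/2$ on
arbitrary graphs. For $\alpha<1/2$ they treat commuting systems and
bounded-degree systems at high temperature, and leave the general case open.
Theorem~\ref{area} removes the temperature restriction for bounded degree.

Our proof cuts $e^{-\beta H}$ into thin slices and expands each slice, as is
done in tensor-network approximations \cite{Has,MSVC,KAA}. As in \cite{SH},
the terms of the expansion factorise across the boundary. We choose the
slices so thin that the coefficients are $p$-summable for a prescribed small
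$p$, and arrange that only unitaries stand between the slices. This controls
partial sums of $p$th powers of eigenvalues. A doubling estimate for the
number of energy levels, which uses a bound of Arad, Kuwahara and Landau
\cite{AKL}, then passes from partial sums to single eigenvalues.

Section~\ref{setup} describes the systems. Section~\ref{results} states the
main theorem and derives its consequences. The theorem is proved in
Section~\ref{proofs}.

\section{Quantum spin systems and their surroundings}\label{setup}

Let $V$ be a finite or countable graph with degrees at most $g$, where
$g\ge1$. Each site carries the space $\mathbb C^q$. For finite $X\subset V$
we write $\mathcal A_X$ for the matrix algebra on
$\mathcal H_X=(\mathbb C^q)^{\otimes X}$. A \emph{clique} is a non-empty set
of pairwise adjacent sites. It has at most $g+1$ elements, and each site lies
in at most $2^g$ cliques. An \emph{interaction} is a family of self-adjoint
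operators $\Phi_X\in\mathcal A_X$ such that

\smallskip
\emph{(i)} $\Phi_X=0$ unless $X$ is a clique;

\emph{(ii)} $\|\Phi_X\|\le J$ for all $X$, with a fixed $J>0$.
\smallskip

\noindent
The systems of \cite{DS} have $q=2$ and $V=\Z^d$, two sites being adjacent
when their distance is at most the range of the interaction. Translation
invariance is assumed only where stated. Logarithms are natural.

Fix $\Phi$, an inverse temperature $0<\beta<\infty$ and a finite set
$\Lambda\subset V$. The isolated block has
\[
H_\Lambda=\sum_{X\subset\Lambda}\Phi_X,\qquad
Z=\tr e^{-\beta H_\Lambda},\qquad
\rho_\Lambda=Z^{-1}e^{-\beta H_\Lambda}.
\]
Put $D=q^{|\Lambda|}$. Let $E_1\le\dots\le E_D$ be the eigenvalues of
$H_\Lambda$, so that $\rho_\Lambda$ has the eigenvalues
$\kappa_j=e^{-\beta E_j}/Z$. The energy at infinite temperature is
$\bar E=D^{-1}\tr H_\Lambda$. The boundary $\partial\Lambda$ consists of the
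sites of $\Lambda$ with a neighbour outside $\Lambda$. We write
$b=|\partial\Lambda|$ and assume $b\ge1$.

By \emph{surroundings} of $\Lambda$ we mean an interaction $\Phi'$ that
agrees with $\Phi$ on the subsets of $\Lambda\setminus\partial\Lambda$,
together with a $\beta$-KMS state $\omega$ of $\Phi'$. Let $\omega_\Lambda$
be the density matrix of $\omega$ on $\mathcal A_\Lambda$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_D$. We denote the set of all these matrices by
$\mathcal G(\Lambda)$. It contains the restriction of every infinite-volume
equilibrium state of $\Phi$, and of the Gibbs state of every finite volume
containing $\Lambda$. After replacing $J$ by $2^gJ$, it also contains the
matrices $\rho^{\sigma,\Lambda}$ of \cite{DS}.

Given surroundings, define the decoupled interaction $\Phi^0$ to be $\Phi$ on
subsets of $\Lambda$, $\Phi'$ on subsets of $V\setminus\Lambda$, and zero
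otherwise. The operator $W=\sum_X(\Phi'_X-\Phi^0_X)$ is a sum of at most
$2^gb$ terms of norm at most $2J$, each on a clique meeting
$\partial\Lambda$. Thus
\begin{equation}\label{W}
\|W\|\le 2^{g+1}Jb .
\end{equation}

We use the following standard facts from Araki's perturbation theory; see
\cite[Theorem 3.1]{Ar73}, \cite[Section 5]{DJP} and
\cite[5.4.4, 5.4.5, 6.2.17]{BR}. A function \emph{extends} to a closed strip
if it has an extension that is continuous there and analytic inside. Let
$\mathcal S$ be $\mathcal A_\Lambda$ with the Hilbert--Schmidt inner product,
on which $\mathcal A_\Lambda$ acts by left multiplication.

\begin{proposition}\label{araki}
There is a $\beta$-KMS state $\omega'$ of the decoupled outside system with
the following properties. Let $\mathcal H'$, $\Omega'$ and $L'$ be its GNS
space, cyclic vector and generator of the dynamics, with $L'\Omega'=0$. On
$\mathcal S\otimes\mathcal H'$ put
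\[
\Omega_0=\rho_\Lambda^{1/2}\otimes\Omega',\qquad
L_0=[H_\Lambda,\,\cdot\,]\otimes1+1\otimes L'.
\]
(a) The function $t\mapsto e^{it(L_0+W)}\Omega_0$ extends to
$0\le\operatorname{Im}t\le\beta/2$. Its value $\Omega$ at $t=i\beta/2$
satisfies
\[
\omega(a)=\langle\Omega,a\Omega\rangle/\|\Omega\|^2,\qquad
\bigl|\log\|\Omega\|^2\bigr|\le\beta\|W\|.
\]
(b) For unitaries $v_1,\dots,v_m$ of the outside algebra, the function
$t\mapsto v_1e^{itL'}\cdots v_me^{itL'}\Omega'$ extends to
$0\le\operatorname{Im}t\le\beta/2m$, and has norm at most $1$ there.

\noindent
(c) For every normal state $\psi$, the relative entropies satisfy
\[
S(\psi\|\omega)=S(\psi\|\rho_\Lambda\otimes\omega')+\beta\psi(W)
+\log\|\Omega\|^2 .
\]
\end{proposition}

For finite $V$, the vector $\Omega$ is a multiple of $e^{-\beta H/2}$, where
$H=\sum_X\Phi'_X$, and (b) is H\"older's inequality for matrices. The next
bound is the estimate of Hiai and Petz \cite{HP}; see also
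\cite[Proposition 2.13]{JPT}. We recall its proof.

\begin{proposition}\label{lower}
For all $j$ one has $\lambda_j\ge e^{-2\beta\|W\|}\kappa_j$.
\end{proposition}

\begin{proof}
For a density matrix $\varphi$ on $\mathcal H_\Lambda$, monotonicity of the
relative entropy and Proposition~\ref{araki} give
\[
S(\varphi\|\omega_\Lambda)\le S(\varphi\otimes\omega'\|\omega)
\le S(\varphi\|\rho_\Lambda)+2\beta\|W\| .
\]
Hence $\omega_\Lambda$ is invertible and
$\log\omega_\Lambda\ge\log\rho_\Lambda-2\beta\|W\|$. Apply the min--max
principle.
\end{proof}

\section{Eigenvalues and Data Compression}\label{results}

We can now answer the question of the Introduction. Eigenvalues of density
matrices are always listed in decreasing order.

\begin{theorem}\label{main}
Let $\epsilon>0$ and put
$\kappa_*=Z^{-1}e^{-\beta(\bar E-\epsilon|\Lambda|)}$. There is a constant
$C$, depending only on $q,g,J,\beta,\epsilon$, such that (i) and (ii) hold
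for every $\Lambda$.

\noindent
(i) For all $\omega_\Lambda\in\mathcal G(\Lambda)$ and all $j$,
\[
e^{-Cb}\kappa_j\le\lambda_j\le e^{Cb}\max\{\kappa_j,\kappa_*\}.
\]
In particular,
\begin{equation}\label{level}
|\log\lambda_j-\log\kappa_j|\le C|\partial\Lambda|
\qquad\text{whenever } E_j\le\bar E-\epsilon|\Lambda| .
\end{equation}
(ii) There is a density matrix $\tilde\rho_\Lambda$, with eigenvalues
$\tilde\kappa_j\le e^{Cb}\max\{\kappa_j,\kappa_*\}$, such that
$\omega_\Lambda\le e^{Cb}\tilde\rho_\Lambda$ for all
$\omega_\Lambda\in\mathcal G(\Lambda)$.

\noindent
(iii) For $0<p\le1$ there is $c=c(q,g,J,p)$ such that, for all $\Lambda$, all
$\omega_\Lambda\in\mathcal G(\Lambda)$ and all $j$,
\[
\sum_{i\le j}\lambda_i^p\le e^{c(1+\beta)b}\sum_{i\le j}\kappa_i^p .
\]
\end{theorem}

We defer the proof to Section~\ref{proofs}. Since \eqref{level} applies to
$\rho^{\sigma,\Lambda}$ as well, it also holds with
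$\kappa_j^{\sigma,\Lambda}$ in place of $\kappa_j$. The order
$|\partial\Lambda|$ is optimal: for $\Phi=0$, a magnetic field on
$\partial\Lambda$ multiplies the largest eigenvalue by $e^{c'b}$ with $c'>0$,
and the same happens for any on-site interaction when the field on
$\partial\Lambda$ is strengthened. Our constant $C$ grows exponentially with
$\beta$; we have not tried to optimise it.

The variance of $H_\Lambda$ in the normalised trace is $O(|\Lambda|)$,
because terms with disjoint supports are uncorrelated. By Chebyshev's
inequality, $E_j\le\bar E+O(|\Lambda|^{1/2})$ for $j\le D/2$. Since
$\epsilon$ is arbitrary, (i) gives, along cubes in $\Z^d$,
\[
\max_{j\le D/2}|\log\lambda_j-\log\kappa_j|=o(|\Lambda|).
\]
So the weak Gibbs property does hold for the larger half of the eigenvalues.

Our first consequence concerns the R\'enyi entropies
$S_\alpha(\rho)=(1-\alpha)^{-1}\log\tr\rho^\alpha$, with
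$S_\infty(\rho)=-\log\|\rho\|$. For a translation-invariant interaction on
$\Z^d$, and limits along cubes, put
\[
P(t)=\lim_{\Lambda\nearrow\Z^d}\frac{\log\tr e^{-tH_\Lambda}}{|\Lambda|},
\qquad
\Psi(\alpha)=P(\alpha\beta)-\alpha P(\beta).
\]

\begin{theorem}\label{renyi}
Let $0<\alpha\le\infty$, $\alpha\ne1$. There is $c=c(q,g,J,\alpha)$ such that
\[
|S_\alpha(\omega_\Lambda)-S_\alpha(\rho_\Lambda)|
\le c(1+\beta)|\partial\Lambda|
\qquad\text{for all }\omega_\Lambda\in\mathcal G(\Lambda).
\]
If $\Phi$ is translation invariant on $\Z^d$ and $\alpha<\infty$, then every
$\beta$-KMS state of $\Phi$ has the R\'enyi entropy rate
$\Psi(\alpha)/(1-\alpha)$ along cubes.
\end{theorem}

\begin{proof}
Proposition~\ref{lower} and \eqref{W} bound $\sum_j\lambda_j^\alpha$, and
$\lambda_1$, from below. For $\alpha<1$ the upper bound is
Theorem~\ref{main}(iii) with $p=\alpha$ and $j=D$. For $\alpha>1$ take $p=1$.
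Then $(\lambda_j)$ is weakly majorised by $(e^{c(1+\beta)b}\kappa_j)$, and so
has the smaller $\ell^\alpha$-norm. Finally,
$|\Lambda|^{-1}\log\tr\rho_\Lambda^\alpha\to\Psi(\alpha)$.
\end{proof}

The order $\alpha=1$ has to be excluded, because coexisting phases can have
different von Neumann entropy rates. It is thus the only positive order whose
rate can distinguish the phases.

We turn to compression. As in \cite{DS}, a code is a projection $\Pi$, and
its fidelity for signals $\phi_i$ with probabilities $p_i$ is
$\sum_ip_i\langle\phi_i,\Pi\phi_i\rangle=\tr\omega_\Lambda\Pi$. The best
fidelity at rank $M$ is
$F_M(\omega_\Lambda)=\lambda_1+\dots+\lambda_M$. Define
\[
\eta_+(R)=\sup_{0<\alpha\le1}\frac{(1-\alpha)R-\Psi(\alpha)}{\alpha},\qquad
\eta_-(R)=\sup_{\alpha\ge1}\frac{(1-\alpha)R-\Psi(\alpha)}{\alpha}.
\]
We call a translation-invariant interaction \emph{non-trivial} if $P$ is not
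affine on $[0,\beta]$. This excludes only interactions physically equivalent
to zero \cite[Theorem 2.7]{JPT}.

\begin{theorem}\label{code}
Let $\Phi$ be a non-trivial translation-invariant interaction on $\Z^d$. Let
$0<R<\log q$ and $M=\lfloor e^{R|\Lambda|}\rfloor$. There are a constant $C$
and, for every sufficiently large cube $\Lambda$, a projection $\Pi_\Lambda$
of rank $M$ such that, for all $\omega_\Lambda\in\mathcal G(\Lambda)$,
\begin{equation}\label{err}
e^{-Cb}\bigl(1-F_M(\rho_\Lambda)\bigr)\le 1-F_M(\omega_\Lambda)
\le1-\tr\omega_\Lambda\Pi_\Lambda
\le e^{Cb}\bigl(1-F_M(\rho_\Lambda)\bigr).
\end{equation}
Moreover, uniformly in $\omega_\Lambda\in\mathcal G(\Lambda)$,
\begin{equation}\label{exps}
-\frac{\log(1-F_M(\omega_\Lambda))}{|\Lambda|}\to\eta_+(R),\qquad
-\frac{\log F_M(\omega_\Lambda)}{|\Lambda|}\to\eta_-(R).
\end{equation}
\end{theorem}

\begin{proof}
We first check \eqref{exps} for $\rho_\Lambda$, by a standard reduction to
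independent blocks. Fill $\Lambda$, apart from $o(|\Lambda|)$ sites, with
translates of a cube $Q$ of side $n$. Deleting the terms not contained in one
of these cubes changes $H_\Lambda$ by $O(|\Lambda|/n)$ in norm, for large
$\Lambda$. By Weyl's inequality, each $\kappa_j$ then changes by a factor
$e^{O(|\Lambda|/n)}$. The resulting state is a tensor power of $\rho_Q$,
times the maximally mixed state on the remaining sites.

For a tensor power, \eqref{exps} is the classical formula for memoryless
sources \cite{CK,Hay}, with $\Psi$ replaced by
$\Psi_n(\alpha)=n^{-d}\log\tr\rho_Q^\alpha$. The remaining sites only shift
$R$ by $o(1)$, and the exponents are continuous on $(0,\log q)$. The same
deletion of terms gives $|\Psi_n(\alpha)-\Psi(\alpha)|=O(\alpha/n)$,
uniformly in $\alpha>0$. Letting $n\to\infty$ proves \eqref{exps} for
$\rho_\Lambda$.

Next put $\bar e=\lim\bar E/|\Lambda|$ and
$\eta_\infty=P(\beta)-\log q+\beta\bar e$. Jensen's inequality gives
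$P(t)\ge\log q-t\bar e$. Since $P$ is convex and not affine on $[0,\beta]$,
we have $\eta_\infty>0$. The same inequality gives
\[
\frac{(1-\alpha)R-\Psi(\alpha)}{\alpha}
\le\eta_\infty-\frac{1-\alpha}{\alpha}(\log q-R),\qquad 0<\alpha\le1 .
\]
The left side is continuous, tends to $-\infty$ as $\alpha\to0$, and vanishes
at $\alpha=1$. Hence $\eta_+(R)<\eta_\infty$. Choose $\epsilon>0$ with
$\beta\epsilon<\eta_\infty-\eta_+(R)$. Because
$|\Lambda|^{-1}\log(D\kappa_*)\to\beta\epsilon-\eta_\infty$, all large cubes
satisfy $D\kappa_*\le1-F_M(\rho_\Lambda)$.

Let $\Pi_\Lambda$ project onto the first $M$ eigenvectors of
$\tilde\rho_\Lambda$. By Theorem~\ref{main}(ii),
\[
1-\tr\omega_\Lambda\Pi_\Lambda\le e^{Cb}\sum_{j>M}\tilde\kappa_j
\le e^{2Cb}\Bigl(\sum_{j>M}\kappa_j+D\kappa_*\Bigr)
\le2e^{2Cb}\bigl(1-F_M(\rho_\Lambda)\bigr).
\]
Together with Proposition~\ref{lower}, this proves \eqref{err} and the first
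limit in \eqref{exps}. Proposition~\ref{lower} and Theorem~\ref{main}(iii)
with $p=1$ show that $F_M(\omega_\Lambda)=e^{O(b)}F_M(\rho_\Lambda)$, which
gives the second.
\end{proof}

If $P$ is differentiable at $\beta$, the entropy rate is
$h=P(\beta)-\beta P'(\beta)$. Then $\eta_+(R)>0$ for $R>h$, and
$\eta_-(R)>0$ for $R<h$. Note that $\Pi_\Lambda$ is built from
$\tilde\rho_\Lambda$. We do not claim that the spectral subspaces of
$H_\Lambda$ satisfy \eqref{err}.

The last result of this section is a by-product of the proof. For finite $V$,
the \emph{purified Gibbs state} is $e^{-\beta H_V/2}$, normalised as a
Hilbert--Schmidt vector. It lies in the tensor product of $\mathcal S$ and
the corresponding space for $V\setminus\Lambda$. Let $\varsigma_\Lambda$ be
its reduced density matrix on $\mathcal S$.

\begin{theorem}\label{area}
For every $\alpha>0$ there is $c=c(q,g,J,\alpha)$ such that, for all finite
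$V$, all $\Lambda\subset V$ and all $\beta>0$,
\[
S_\alpha(\varsigma_\Lambda)\le c(1+\beta)|\partial\Lambda| .
\]
\end{theorem}

This is proved at the end of the next section.

\section{Proof of Theorem \ref{main}}\label{proofs}

Consider the $q^2$ products of powers of the clock and shift matrices on
$\mathbb C^q$; for $q=2$ they are the Pauli matrices up to phases. A
\emph{word} is a tensor product of such matrices with finitely many factors
different from $1$. Words are unitary, and a product of words is a word times
a phase. The words supported in $X$ form a basis of $\mathcal A_X$,
orthonormal for the normalised trace. Averaging $U^*aU$ over them gives the
normalised trace of $a\in\mathcal A_X$.

The \emph{mass} of a linear combination of words is the sum of the moduli of
its coefficients. An operator of norm at most $J$ on a clique has mass at
most $q^{2g+2}J$. Put
\[
K=(g+1)\,2^{g+1}q^{2g+2}J .
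\]
Then $W$ has mass at most $Kb$. We begin with the usual count of commutators
(compare \cite[Theorem 6.2.4]{BR}).

\begin{lemma}\label{comm}
Let $\delta=\sum_X[\Theta_X,\,\cdot\,]$ for an interaction $\Theta$, and let
$U$ be a word supported in a clique $X_0$. Then $\delta^n(U)$ has mass at
most $n!\,K^n$. Each of its words is supported in a connected set that
contains $X_0$ and has at most $(n+1)(g+1)$ sites.
\end{lemma}

\begin{proof}
A word supported in a connected set $T$ commutes with all $\Theta_X$ except
the at most $2^g|T|$ terms with $X\cap T\ne\emptyset$. Each of these
commutators has mass at most $2q^{2g+2}J$ and is supported in the connected
set $T\cup X$. At the $k$th application of $\delta$ we have
$|T|\le k(g+1)$, so the mass is multiplied by at most $kK$.
\end{proof}

Call a finite set \emph{anchored} if each of its connected components meets
$\partial\Lambda$. The empty set is anchored. Let $\ell(U)$ be the least size
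of an anchored set containing the support of the word $U$. Sums over words
will run over those for which such a set exists. A union of two anchored sets
is anchored, so
\begin{equation}\label{subadd}
\ell(UU')\le\ell(U)+\ell(U').
\end{equation}

A given site lies in at most $g^{2n}$ connected sets of size $n$, as one sees
by walking around a spanning tree. Assign to each component of an anchored
set one of its sites in $\partial\Lambda$. With $\nu=\log(2g^2q^2)$ this
gives
\begin{equation}\label{count}
\sum_Ue^{-\nu\ell(U)}\le\sum_{T\text{ anchored}}(q^2e^{-\nu})^{|T|}
\le\Bigl(1+\sum_{n\ge1}(g^2q^2e^{-\nu})^n\Bigr)^b=2^b .
\end{equation}

Fix $0<p\le1$, and put
\[
\mu=\nu/p,\qquad A=Ke^{\mu(g+1)},\qquad m=\lceil A\beta\rceil .
\]
Let $\bU=(U_1,\dots,U_m)$ be a sequence of words. Write
$U_k=u_k\otimes v_k$, with $u_k$ supported in $\Lambda$ and $v_k$ outside.
Define
\[
w_\bU=\prod_{k=1}^me^{-\mu\ell(U_k)},\qquad
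Y_\bU=u_1\rho_\Lambda^{1/2m}\,u_2\rho_\Lambda^{1/2m}\cdots
u_m\rho_\Lambda^{1/2m}.
\]
Neither depends on the surroundings. By \eqref{count},
\begin{equation}\label{weights}
\sum_\bU w_\bU\le\sum_\bU w_\bU^p\le2^{mb}.
\end{equation}
Horn's inequality for the singular values of a product \cite{Bh} gives
$\prod_{i\le j}s_i(Y_\bU)\le\prod_{i\le j}\kappa_i^{1/2}$ for all $j$. Weak
log-majorisation implies weak majorisation of all positive powers \cite{Bh},
so
\begin{equation}\label{horn}
\sum_{i\le j}s_i(Y_\bU)^{2p}\le\sum_{i\le j}\kappa_i^p
\quad\text{for all }j,\qquad \tr Y_\bU Y_\bU^*\le1 .
\end{equation}

\begin{lemma}\label{decomp}
For any surroundings there are vectors $\xi_\bU\in\mathcal H'$, with
$\|\xi_\bU\|\le e^{mb}$, such that
\[
\Omega=\sum_\bU w_\bU\,Y_\bU\otimes\xi_\bU .
\]
\end{lemma}

\begin{proof}
For $a=\sum_Ua_UU$ put $\|a\|_\mu=\sum_U|a_U|e^{\mu\ell(U)}$. By
\eqref{subadd} this is a Banach algebra norm, and it dominates the operator
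norm. Let $\delta=\sum_X[\Phi^0_X,\,\cdot\,]$. Every word of $W$ is supported
in a clique meeting $\partial\Lambda$, so Lemma~\ref{comm} gives
\[
\|\delta^n(W)\|_\mu\le Kb\cdot n!\,K^n\,e^{\mu(n+1)(g+1)}=b\,n!\,A^{n+1}.
\]
On the disc $|z|\le1/2A$, the series
$W(z)=\sum_n(iz)^n\delta^n(W)/n!$ therefore converges, and
$\|W(z)\|_\mu\le2Ab$. For real $z$ it equals $e^{izL_0}We^{-izL_0}$. The
Dyson series
\[
\Gamma(z)=\sum_{n\ge0}(iz)^n\int_{0\le s_1\le\dots\le s_n\le1}
W(s_1z)\cdots W(s_nz)\,ds
\]
is continuous on this disc and analytic inside, and
$\|\Gamma(z)\|_\mu\le e^{2Ab|z|}\le e^b$. Hence
\begin{equation}\label{coef}
\Gamma(z)=\sum_Uc_U(z)U,\qquad |c_U(z)|\le e^be^{-\mu\ell(U)} .
\end{equation}

For real $t$ in the disc, $\Gamma(t)=e^{it(L_0+W)}e^{-itL_0}$. Consequently
\begin{equation}\label{slices}
e^{imt(L_0+W)}\Omega_0=\bigl(\Gamma(t)e^{itL_0}\bigr)^m\Omega_0
=\sum_\bU\Bigl(\prod_{k=1}^mc_{U_k}(t)\Bigr)\,y_\bU(t)\otimes x_\bU(t),
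\end{equation}
where
\begin{align*}
y_\bU(t)&=u_1e^{itH_\Lambda}\cdots u_me^{itH_\Lambda}\,
\rho_\Lambda^{1/2}e^{-imtH_\Lambda},\\
x_\bU(t)&=v_1e^{itL'}\cdots v_me^{itL'}\Omega' .
\end{align*}

Consider the part of the disc where $0\le\operatorname{Im}t\le\beta/2m$. The
left side of \eqref{slices} extends to this region by
Proposition~\ref{araki}(a). The functions $y_\bU$ are entire, and are bounded
on the region uniformly in $\bU$. The functions $x_\bU$ extend to it with
norm at most $1$, by Proposition~\ref{araki}(b). By \eqref{coef} and
\eqref{weights}, the series on the right converges uniformly. The two sides
agree on a real segment, so by the reflection principle they agree on the
whole region.

Since $m\ge A\beta$, the region contains $t_0=i\beta/2m$. At this point the
left side is $\Omega$, and $y_\bU(t_0)=Y_\bU$. It remains to put
$\xi_\bU=w_\bU^{-1}\prod_kc_{U_k}(t_0)\,x_\bU(t_0)$ and to use \eqref{coef}.
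\end{proof}

Let $a\ge0$ be any operator on $\mathcal S$. Lemma~\ref{decomp}, the
Cauchy--Schwarz inequality and \eqref{weights} give
\[
\langle\Omega,a\Omega\rangle
\le\Bigl(e^{mb}\sum_\bU w_\bU\|a^{1/2}Y_\bU\|\Bigr)^2
\le(2e^2)^{mb}\sum_\bU w_\bU\langle Y_\bU,aY_\bU\rangle .
\]
By Proposition~\ref{araki}(a) and \eqref{W}, it follows that
\begin{equation}\label{dom}
\frac{\langle\Omega,a\Omega\rangle}{\|\Omega\|^2}
\le B\sum_\bU w_\bU\langle Y_\bU,aY_\bU\rangle,\qquad
B=e^{2^{g+1}J\beta b}(2e^2)^{mb}.
\end{equation}
Taking for $a$ the left multiplications by positive matrices, we obtain
\begin{equation}\label{G}
\omega_\Lambda\le B\,G,\qquad G=\sum_\bU w_\bU Y_\bU Y_\bU^* .
\end{equation}
The sequence $\bU=(1,\dots,1)$ contributes $\rho_\Lambda$ to $G$. With
\eqref{weights} and \eqref{horn}, this shows that $1\le\tr G\le2^{mb}$.

\begin{lemma}\label{partial}
The eigenvalues $\gamma_1\ge\dots\ge\gamma_D$ of $G$ satisfy, for all $j$,
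\[
\sum_{i\le j}\gamma_i^p\le2^{mb}\sum_{i\le j}\kappa_i^p .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the first $j$ eigenvectors of $G$. For positive
matrices and $0<p\le1$, Rotfel'd's inequality \cite{Bh} states that
$\tr(a+a')^p\le\tr a^p+\tr a'^p$. By continuity it applies to convergent
series. Thus
\[
\sum_{i\le j}\gamma_i^p=\tr(\Pi G\Pi)^p
\le\sum_\bU w_\bU^p\tr(\Pi Y_\bU Y_\bU^*\Pi)^p
\le\sum_\bU w_\bU^p\sum_{i\le j}s_i(Y_\bU)^{2p}.
\]
The last step uses that $\Pi Y_\bU$ has rank at most $j$ and singular values
at most those of $Y_\bU$. Now apply \eqref{weights} and \eqref{horn}.
\end{proof}

By \eqref{G} and the min--max principle, $\lambda_i\le B\gamma_i$. Since
$m\le1+A\beta$, Lemma~\ref{partial} proves part (iii) of
Theorem~\ref{main}.

To isolate a single eigenvalue we need to know that the energy levels
multiply at a definite rate. Let $\Pi_E$ be the spectral projection of
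$H_\Lambda$ onto $(-\infty,E)$, and let $N(E)=\tr\Pi_E$.

\begin{lemma}\label{double}
For $\epsilon>0$ there is $\Delta=\Delta(q,g,J,\epsilon)>0$ such that
\[
N(E)\ge2N(E-\Delta)\qquad\text{whenever }E\le\bar E-\epsilon|\Lambda| .
\]
\end{lemma}

\begin{proof}
Let $E\le\bar E-\epsilon|\Lambda|$, write $\Pi=\Pi_E$ and $N=N(E)$, and
suppose $N>0$. We first find a local unitary that moves a fixed fraction of
the range of $\Pi$ out of itself. Averaging over the words $U$ supported in
$X$, we have
\[
\sum_{X\subset\Lambda}\operatorname*{avg}_U\,
\tr\Phi_X(U\Pi U^*-\Pi)=N\bar E-\tr H_\Lambda\Pi\ge N\epsilon|\Lambda| .
\]
There are at most $2^g|\Lambda|$ cliques in $\Lambda$. Hence some word $U$,
supported in one of them, satisfies
$\|U\Pi U^*-\Pi\|_1\ge2^{-g}N\epsilon/J$. This difference has rank at most
$2N$, so
\[
\|U\Pi U^*-\Pi\|_1^2\le2N\|U\Pi U^*-\Pi\|_2^2=4N\tr(1-\Pi)U\Pi U^* .
\]
Therefore
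\begin{equation}\label{leak}
\tr(1-\Pi)U\Pi U^*\ge\theta N,\qquad
\theta=\bigl(\epsilon/2^{g+1}J\bigr)^2 .
\end{equation}

Next, as in \cite{AKL}, $U$ is unlikely to raise the energy by much. For
$s=1/2K$, Lemma~\ref{comm} gives
$\|e^{sH_\Lambda}Ue^{-sH_\Lambda}\|\le2$. For any $\Delta_0>0$ it follows
that
\begin{align*}
\|(1-\Pi_{E+\Delta_0})U\Pi\|
&\le\|(1-\Pi_{E+\Delta_0})e^{-sH_\Lambda}\|\cdot2\cdot
\|e^{sH_\Lambda}\Pi\|\\
&\le2e^{-s\Delta_0}.
\end{align*}
Fix $\Delta_0>0$ with $4e^{-2s\Delta_0}\le\theta/2$. Then
$\tr(1-\Pi_{E+\Delta_0})U\Pi U^*\le\theta N/2$. Subtracting this from
\eqref{leak}, and using $U\Pi U^*\le1$, we get
\[
N(E+\Delta_0)-N(E)\ge\tr(\Pi_{E+\Delta_0}-\Pi)U\Pi U^*
\ge\tfrac12\theta N(E).
\]
The resulting inequality is trivial when $N(E)=0$. Choose an integer $r$ with
$(1+\theta/2)^r\ge2$ and put $\Delta=r\Delta_0$. Applying the inequality at
the energies $E-\Delta,\,E-\Delta+\Delta_0,\dots,E-\Delta_0$ proves the
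lemma.
\end{proof}

We can now prove parts (i) and (ii). Choose $p\in(0,1]$ with
$e^{p\beta\Delta}\le3/2$. Fix $j$ and put
$E_*=\min\{E_j,\bar E-\epsilon|\Lambda|\}$, so that
$e^{-\beta E_*}/Z=\max\{\kappa_j,\kappa_*\}$. We have $N(E_*)<j$, and
Lemma~\ref{double} gives $N(E_*-r\Delta)\le2^{-r}j$ for all integers
$r\ge0$. Divide the first $j$ levels into those in $[E_*,\infty)$ and those
in the intervals $[E_*-(r+1)\Delta,\,E_*-r\Delta)$. This yields
\begin{align*}
\sum_{i\le j}\kappa_i^p
&\le j\max\{\kappa_j,\kappa_*\}^p
\Bigl(1+\sum_{r\ge0}2^{-r}(3/2)^{r+1}\Bigr)\\
&=7j\max\{\kappa_j,\kappa_*\}^p .
\end{align*}
Since $j\gamma_j^p\le\sum_{i\le j}\gamma_i^p$, Lemma~\ref{partial} gives
\[
\gamma_j\le(7\cdot2^{mb})^{1/p}\max\{\kappa_j,\kappa_*\}.
\]

Put $\tilde\rho_\Lambda=G/\tr G$. Then $\tilde\kappa_j\le\gamma_j$, and
$\omega_\Lambda\le2^{mb}B\,\tilde\rho_\Lambda$ by \eqref{G}. As $b\ge1$, all
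these factors are at most $e^{Cb}$ for a suitable
$C=C(q,g,J,\beta,\epsilon)$. This proves (ii). The upper bound in (i) follows
from $\lambda_j\le B\gamma_j$, and the lower bound is
Proposition~\ref{lower} with \eqref{W}. Theorem~\ref{main} is proved.\qed

\begin{proof}[Proof of Theorem~\ref{area}]
If $b=0$, the purified state is a product vector. Otherwise take
$\Phi'=\Phi$, so that $\Omega/\|\Omega\|$ is the purified Gibbs state. Since
$S_\alpha$ decreases with $\alpha$, we may assume $\alpha\le1/2$ and put
$p=\alpha$. Inequality \eqref{dom} says that
$\varsigma_\Lambda\le B\sum_\bU w_\bU|Y_\bU\rangle\langle Y_\bU|$ as
operators on $\mathcal S$. Rotfel'd's inequality, \eqref{weights} and
\eqref{horn} give
\[
\tr\varsigma_\Lambda^p\le B^p\sum_\bU w_\bU^p\le B^p\,2^{mb}.
\]
Take logarithms and use $m\le1+A\beta$.
\end{proof}

\end{document}
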